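\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf{1}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\smin}{\mathrm{s}_{\rm min}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sE}{\mathsf{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Square factors and the smallest singular value]
{Square factors and the smallest singular value \\ of free operators}
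\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parmaks\i z and van Handel gave a variational formula for the smallest
singular value of a centered semicircular operator with rectangular matrix
coefficients. We show that this value is positive exactly when the
coefficients satisfy a strict form of Hall's marriage condition. Behind
this fact is a general principle. Evaluate a matrix of noncommutative
polynomials at $*$-free elements without eigenvalues in a tracial von
Neumann algebra. Then the result fails to be right invertible if and only
if the polynomial matrix has a square left factor whose evaluation is not
invertible. In particular, polynomials with no common left factor satisfy
a B\'ezout identity with bounded coefficients at every such family. For
linear expressions in free semicircular variables that satisfy the Hall
condition, centered or not, we also give an explicit lower bound on the
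smallest singular value.
\end{abstract}

\maketitle
\raggedbottom

\section{Introduction}
\label{sec:intro}

Consider a Gaussian random matrix $X=a_0+\sum_{i=1}^n a_ig_i$, where
$a_0,\ldots,a_n\in\CC^{d\times m}$ and the $g_i$ are independent standard
Gaussians. Replacing the $g_i$ by free semicircular variables $s_i$
produces its free model
\begin{equation}
\label{eq:x}
	x = a_0\otimes\id + \sum_{i=1}^n a_i\otimes s_i.
\end{equation}
The theory of intrinsic freeness \cite{BBV23,BCSV24} approximates the
singular values of $X$ by those of $x$ up to an additive error. It can
therefore certify that $X$ is well conditioned only if the number
$$
	\smin(x) = \inf\spc\big((xx^*)^{1/2}\big)
$$
is positive. In the centered case, Parmaks\i z and van Handel
\cite[Corollary~1.3]{PvH25} computed this number, building on work of
Lehner \cite{Leh99}.

\begin{thm}[Parmaks\i z--van Handel]
\label{thm:pvh}
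If $a_0=0$ in \eqref{eq:x}, then
$$
	\smin(x)^2 = \sup_{z>0}\,\lambda_{\rm min}\Bigg(
	\sum_{i=1}^n a_i\Bigg(\id+\sum_{j=1}^n a_j^*za_j\Bigg)^{-1}a_i^*
	- z^{-1}\Bigg),
$$
where $z$ ranges over positive definite $d\times d$ matrices.
\end{thm}

The formula raises a qualitative question: \emph{for which coefficients is
$\smin(x)>0$?} Sufficient conditions are known in terms of the size of the
coefficients, as in the bounds of Haagerup and Thorbj\o rnsen \cite{HT99},
or for independent entries with comparable variances \cite{AEK17}. The
question is just as meaningful for polynomials of higher degree and for
free variables with other laws.

The corresponding question about the kernel has an algebraic answer.
Following work of Linnell \cite{Lin93} and of Shlyakhtenko and Skoufranis
\cite{SS15}, Mai, Speicher, and Yin \cite{MSY23} identified the von Neumann
rank of a polynomial matrix with its inner rank, for a class of variables
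that includes free semicirculars and free Haar unitaries. Variables with
atoms are treated in \cite{BBL21,ACSY24}. These results determine the mass
of the spectral distribution at zero, but not whether there is a gap
there. For square matrices in semicircular variables, finer information is
available on the singularity of the density at zero \cite{KR21,Kar26}, and
there are analytic criteria for invertibility \cite{Miy26,CKMYZ26}. One
cannot expect an algebraic criterion in the square case: whether
$\lambda-s_1$ is invertible depends on the size of $\lambda$.

We show in this note that square matrices are the only source of such
analytic phenomena. For free variables without eigenvalues, a rectangular
polynomial matrix has a spectral gap at zero unless it inherits the lack
of one from a square factor. No assumption on the size of the coefficients
or on the regularity of the laws is needed.

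\subsection{Main result}

Throughout, $\cM$ is a von Neumann algebra with a faithful normal tracial
state $\tau$. We define $\smin(T)$ as above for any $T\in\cM^{d\times m}$,
so that $\smin(T)>0$ means that $T$ has a bounded right inverse.

Let $R$ be either the free algebra $\CC\langle t_1,\ldots,t_n\rangle$ or
the algebra $\CC[\mathbf{F}_n]$ of the free group on $t_1,\ldots,t_n$. We
call $y=(y_1,\ldots,y_n)\in\cM^n$ \emph{admissible} if the $y_i$ are
$*$-free and have no eigenvalues, that is, $y_i-\lambda$ is injective on
$L^2(\cM)$ for all $\lambda\in\CC$. When $R=\CC[\mathbf{F}_n]$, we also
require the $y_i$ to be invertible. Free self-adjoint variables without
atoms, free Haar unitaries, and free circular variables are examples (with
the invertibility proviso in the group case).

\begin{thm}
\label{thm:main}
Let $y$ be admissible and $P\in R^{d\times m}$. Then $\smin(P(y))=0$ if and
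only if there is a factorization
$$
	P=DQ,\qquad D\in R^{d\times d},\quad Q\in R^{d\times m},
$$
such that $D(y)$ is not invertible.
\end{thm}

The theorem has content only when $m>d$. Following \cite{Coh06}, we call
$P$ \emph{left prime} if $D$ is invertible over $R$ in every such
factorization. This algebraic notion now acquires an analytic meaning.

\begin{cor}
\label{cor:prime}
If $P\in R^{d\times m}$ is left prime, then $\smin(P(y))>0$ for every
admissible $y$. For $R=\CC\langle t_1,\ldots,t_n\rangle$ the converse holds
as well: if $c$ is a free circular family and $\smin(P(\alpha c))>0$ for
all $\alpha>0$, then $P$ is left prime.
\end{cor}

For instance, $[\,t_1t_2-\lambda\quad t_2t_1-\mu\,]$ is left prime over the
free algebra, as the leading monomials have no common prefix. Hence
$$
	(y_1y_2-\lambda)(y_1y_2-\lambda)^*+(y_2y_1-\mu)(y_2y_1-\mu)^*
$$
is invertible for all $\lambda,\mu\in\CC$ and all admissible $y$. By strong
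convergence \cite{HT05,CM14}, a fixed left prime matrix evaluated at
independent GUE matrices (for the free algebra) or Haar unitary matrices
has a smallest singular value that converges almost surely to a positive
limit.

Neither part of admissibility can be dropped. The row $[\,t_1\ \ t_2\,]$
is left prime, but $y_1^2+y_2^2$ is not invertible if $y_1,y_2$ are
classically independent semicircular variables, or if they are free
projections of trace $\frac12$.

A single square factor suffices for all $y$ at once, and it also governs
the gap above an atom at zero. Recall that the \emph{inner rank} of
$P\in R^{d\times m}$ is the least $r$ such that $P$ is the product of a
$d\times r$ and an $r\times m$ matrix over $R$.

\begin{thm}
\label{thm:structure}
Let $P\in R^{d\times m}$ have inner rank $r\ge1$. There is a factorization
$$
	P=ADB,\qquad A\in R^{d\times r},\quad D\in R^{r\times r},\quad
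	B\in R^{r\times m},
$$
with $A=\id$ if $r=d$, such that the following holds for every admissible
$y$: $A(y)$ is left invertible, $D(y)$ is injective, and $B(y)$ is right
invertible. Moreover, $\spc(P(y)P(y)^*)$ misses an interval
$(0,\varepsilon)$ if and only if $D(y)$ is invertible.
\end{thm}

For $d=1$ this is a B\'ezout identity. Any $p_1,\ldots,p_m\in R$ have a
common left factor $D\in R$ such that, for every admissible $y$,
$$
	D(y)=p_1(y)u_1+\cdots+p_m(y)u_m
$$
for some $u_j$ in the unital $C^*$-algebra $C^*(y)$ generated by $y$. In
general no such identity holds in $R$ itself, as the pair $t_1-1$, $t_2-1$
shows.

\subsection{Hall conditions}

We return to the operator \eqref{eq:x}. Consider the condition
\begin{equation}
\label{eq:hall}
	\dim\big(a_0^*V+a_1^*V+\cdots+a_n^*V\big)>\dim V
	\quad\text{for all subspaces }0\ne V\subseteq\CC^d.
\end{equation}
With $\ge$ in place of $>$, this is the operator analogue of Hall's
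marriage condition studied by Gurvits \cite{Gur04}. To quantify
\eqref{eq:hall}, let $p_V$ be the orthogonal projection onto $V$, let
$\lambda_j$ denote the $j$th largest eigenvalue (zero if $j>m$), and put
$$
	\gamma=\min_{V\ne0}\,
	\lambda_{\dim V+1}\Bigg(\sum_{i=0}^n a_i^*p_Va_i\Bigg)^{1/2}.
$$
The minimum exists by compactness, and $\gamma>0$ is equivalent to
\eqref{eq:hall}.

\begin{thm}
\label{thm:linear}
Let $a_0,\ldots,a_n\in\CC^{d\times m}$, and let $x$ be as in \eqref{eq:x}.
\begin{enumerate}[\rm (a)]
\item If \eqref{eq:hall} holds, then
$\smin(a_0\otimes\id+\sum_i a_i\otimes y_i)>0$ for every admissible $y$.
\item If \eqref{eq:hall} holds, then
$$
	\smin(x)\ge\|x\|\bigg(1+\frac{16\,d^{3/2}\|x\|}{\gamma}\bigg)^{-d}.
$$
\item If $a_0=0$, then $\smin(x)\le\sqrt{m}\,\gamma$.
\end{enumerate}
In particular, when $a_0=0$, we have $\smin(x)>0$ if and only if
\eqref{eq:hall} holds.
\end{thm}

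The power $\gamma^d$ in (b) cannot be improved; see the end of
\S\ref{sec:linear}. For independent entries, the criterion involves only
the zero pattern of the variances.

\begin{cor}
Let $x=\sum_{i,j}\sigma_{ij}\,e_ie_j^*\otimes s_{ij}$ with free
semicircular $s_{ij}$. Then $\smin(x)>0$ if and only if, for each nonempty
set $I$ of rows, more than $|I|$ columns $j$ satisfy $\sigma_{ij}\ne0$ for
some $i\in I$.
\end{cor}

\begin{proof}
If $I$ is the smallest set with $V\subseteq\CC^I$, the left side of
\eqref{eq:hall} is the number of such columns. It is therefore enough to
test $V=\CC^I$.
\end{proof}

There is also a Hall condition for free matrices with arbitrary laws,
where atoms are allowed. Let $\rk T$ be the value of $\Tr\otimes\,\tau$ on
the range projection of $T$.

\begin{thm}
\label{thm:sums}
Let $\cM_1,\ldots,\cM_n\subseteq\cM$ be free unital von Neumann
subalgebras, and let $b_i\in\cM_i^{d\times m_i}$. If
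$$
	\sum_{i=1}^n\rk(p_Vb_i)>\dim V
	\quad\text{for all subspaces }0\ne V\subseteq\CC^d,
$$
then $\sum_i b_ib_i^*$ is invertible. If $\sum_i\rk(p_Vb_i)<\dim V$ for
some $V$, then $\sum_i b_ib_i^*$ has a nonzero kernel.
\end{thm}

In the borderline case the ranks do not decide the matter: take $n=d=1$
and compare $b_1=\id$ with $b_1=s_1$.

\subsection{A counting principle}

An approximate kernel vector of an operator becomes an exact one in a
suitable representation. Theorem \ref{thm:main} will follow from a bound
on the number of equations that such vectors can satisfy.

\begin{thm}
\label{thm:relations}
Let $y$ be admissible, let $\pi$ be a unital $*$-representation of $C^*(y)$
on a Hilbert space $H$, and let $\xi_1,\ldots,\xi_d\in H$. Then the left
$R$-module
$$
	N=\Bigg\{(p_1,\ldots,p_d)\in R^{1\times d}:
	\sum_{j=1}^d\pi(p_j(y))\xi_j=0\Bigg\}
$$
can be generated by $d$ elements.
\end{thm}

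Thus in a unitary representation of $\mathbf{F}_n$ that is weakly contained
in the regular one, the annihilator in $\CC[\mathbf{F}_n]$ of any vector is
a principal left ideal. This is a linear counterpart of the fact that
stabilizers of nonzero vectors are amenable, hence cyclic. Examples with
nonzero annihilator were studied by Paschke \cite{Pas01}.

The proof compares traces of finite rank projections, in the spirit of
Linnell's argument \cite{Lin93} for the regular representation. The new
ingredient is Lemma~\ref{lem:key}, an estimate that survives passage to an
arbitrary representation. It is converted into a count of generators by
the Schreier technique of Lewin \cite{Lew69}.

\subsection{Organization of this note}

Background is collected in \S\ref{sec:prelim}. The analytic estimate and
Theorem \ref{thm:sums} are the subject of \S\ref{sec:rank}, and
Theorem~\ref{thm:relations} is deduced in \S\ref{sec:relations}. We obtain
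Theorems \ref{thm:main} and \ref{thm:structure} and Corollary
\ref{cor:prime} in \S\ref{sec:square}, and Theorem~\ref{thm:linear} in
\S\ref{sec:linear}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matrices of operators}

We let $T\in\cM^{d\times m}$ act from $L^2(\cM)^m$ to $L^2(\cM)^d$, identify
a scalar matrix $a$ with $a\otimes\id$, and write
$$
	\sE[T]=(\mathrm{id}\otimes\tau)(T),\qquad
	\|T\|_2^2=\Tr\sE[TT^*]=\Tr\sE[T^*T].
$$
The following facts are standard consequences of the polar decomposition
and the trace property. We have $\rk T=\rk T^*$ and
$\rk(TT')\le\min(\rk T,\rk T')$, and the rank of a block row is at most the
sum of the ranks of its blocks. The matrix $T$ is injective if and only if
$\rk T=m$. A square matrix is injective if and only if its adjoint is, and
it is invertible as soon as it has a one-sided inverse.

Representations are unital $*$-representations, not necessarily normal,
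and are applied to matrices entrywise. The \emph{standard} representation
is left multiplication on $L^2(\cM)$.

\begin{lem}
\label{lem:gns}
Let $\cB\subseteq\cM$ be a unital $C^*$-subalgebra and
$T\in\cB^{d\times m}$. Then $\smin(T)=0$ if and only if $\pi(T^*)\xi=0$ for
some representation $\pi$ of $\cB$ on a Hilbert space $H$ and some
$0\ne\xi\in H^d$.
\end{lem}

\begin{proof}
If $0\in\spc(TT^*)$, some state of $\cB^{d\times d}$ vanishes at $TT^*$. Its
GNS representation, like any representation of $\cB^{d\times d}$, is the
amplification of a representation $\pi$ of $\cB$, and we let $\xi$ be the
cyclic vector. Conversely, $TT^*\ge\varepsilon\id$ implies
$\|\pi(T^*)\xi\|^2\ge\varepsilon\|\xi\|^2$.
\end{proof}

\subsection{Free products}
\label{sec:free}

Let $\cM_1,\ldots,\cM_n$ be free unital von Neumann subalgebras of $\cM$.
When $y$ is given, $\cM_i$ is the algebra generated by $y_i$. Spectra and
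ranks do not depend on the ambient algebra, so we assume from now on that
the $\cM_i$ generate $\cM$. The $*$-algebra $\cM_0$ that they generate is
then dense in $L^2(\cM)$.

We use the usual decomposition of a free product \cite{VDN92}. A
\emph{reduced word} is a nonempty product of trace zero elements of the
$\cM_j$ in which adjacent factors come from different algebras. Let
$\mathcal{H}_i$ be the span of the reduced words whose first factor is in
$\cM_i$. By freeness, we have an orthogonal decomposition
$\cM_0=\CC\id\oplus\mathcal{H}_1\oplus\cdots\oplus\mathcal{H}_n$. Let
$\Pi_i$ be the orthogonal projection of $\cM_0$ onto
$\mathcal{K}_i=\CC\id\oplus\bigoplus_{j\ne i}\mathcal{H}_j$. Then
\begin{equation}
\label{eq:pyth}
	\sum_{i=1}^n\|\Pi_if\|_2^2=(n-1)\|f\|_2^2+|\tau(f)|^2,
	\qquad f\in\cM_0.
\end{equation}
The products $bf$ with $b\in\cM_i$ and $f\in\mathcal{K}_i$ span $\cM_0$.
Since $(b-\tau(b))f\in\mathcal{H}_i$,
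\begin{equation}
\label{eq:tensor}
	\Pi_i(bf)=\tau(b)f,\qquad \tau(g^*bf)=\tau(b)\,\tau(g^*f),
	\qquad b\in\cM_i,\ f,g\in\mathcal{K}_i.
\end{equation}

We will also use the full Fock space $\mathcal{F}(\CC^n)$, with vacuum
$\Omega$ and left creation operators $l_i$ \cite{NS06}. These satisfy
$l_i^*l_j=\delta_{ij}\id$ and $\sum_il_il_i^*\le\id$, and $s_i=l_i+l_i^*$
is a faithful realization of a free semicircular family. Similarly,
$c_i=l_i+l_{n+i}^*$ realizes a free circular family on
$\mathcal{F}(\CC^{2n})$.

\subsection{Polynomials}

Let $\dagger$ be the conjugate-linear anti-automorphism of $R$ that fixes
each $t_i$, extended to matrices by $(P^\dagger)_{jk}=(P_{kj})^\dagger$. If
$y$ is admissible, then so is $y^*=(y_1^*,\ldots,y_n^*)$, and
$$
	P(y)^*=P^\dagger(y^*).
$$
Both choices of $R$ are free ideal rings, and therefore satisfy the
following chain condition \cite[\S2.2, \S2.5, \S7.11]{Coh06}. It is needed
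only for Theorem \ref{thm:structure}.

\begin{thm}[Cohn]
\label{thm:acc}
Fix $r,m\ge1$. Every increasing sequence of left submodules of
$R^{1\times m}$, each generated by $r$ elements, is eventually constant.
\end{thm}

\section{The rank inequality}
\label{sec:rank}

We work here with arbitrary free subalgebras as in \S\ref{sec:free}. By
\eqref{eq:pyth}, $d$ orthonormal vectors put a total mass of at least
$(n-1)d$ on the spaces $\mathcal{K}_1,\ldots,\mathcal{K}_n$. The next lemma
shows that every equation over $\cM_i$ that these vectors satisfy lowers
the mass that is available on $\mathcal{K}_i$.

\begin{lem}
\label{lem:key}
Let $\zeta\in\cM_0^{d\times k}$ satisfy $\sE[\zeta\zeta^*]=\id$, and let
$p\in\cM_i^{d\times d}$ be a projection. Then, with $\Pi_i$ applied
entrywise,
$$
	\|\Pi_i\zeta\|_2\le\sqrt{d-\rk p}+\|p\zeta\|_2.
$$
\end{lem}

\begin{proof}
Write $\zeta=\sum_{j=1}^lZ_jf_j$ with $Z_j\in\cM_i^{d\times k}$ and
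orthonormal $f_1,\ldots,f_l\in\mathcal{K}_i$. Form the block row
$Z=[\,Z_1\ \cdots\ Z_l\,]$ and the scalar matrix $M=\sE[Z]$. By
\eqref{eq:tensor} and the trace property,
$$
	\sE[ZZ^*]=\sE[\zeta\zeta^*]=\id,\qquad
	\|pZ\|_2=\|p\zeta\|_2,\qquad \|M\|_2=\|\Pi_i\zeta\|_2.
$$
Let $q$ be the range projection of $Z^*(\id-p)$. Then
$$
	\|q\|_2^2=\rk q\le d-\rk p,\qquad Z(\id-q)=pZ(\id-q).
$$
The Cauchy--Schwarz inequality now gives
\begin{align*}
	\|M\|_2^2=\Tr\sE[M^*Z]
	&=\Tr\sE[M^*Zq]+\Tr\sE[M^*pZ(\id-q)]\\
	&\le\|M^*Z\|_2\,\|q\|_2+\|M\|_2\,\|pZ\|_2.
\end{align*}
As $\|M^*Z\|_2^2=\Tr(M^*\sE[ZZ^*]M)=\|M\|_2^2$, the claim follows.
\end{proof}

The error term does not depend on $k$ or on the length of the words in
$\zeta$. This is what allows us to take limits.

\begin{prop}
\label{prop:rank}
Let $\pi$ be a representation on $H$ of a unital $C^*$-subalgebra
$\cB\subseteq\cM$, and let $\xi\in H^d$ have linearly independent entries.
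For each $i$, let $b_i$ be a matrix over $\cM_i\cap\cB$ with $d$ columns
such that $\pi(b_i)\xi=0$. Then
$$
	\sum_{i=1}^n\rk b_i\le d.
$$
The inequality is strict if $\pi$ is the standard representation and some
entry of $\xi$ is not orthogonal to $\id$.
\end{prop}

\begin{proof}
Replacing $\xi$ by $g\xi$ and $b_i$ by $b_ig^{-1}$ for an invertible scalar
matrix $g$, we may assume that the entries of $\xi$ are orthonormal. The
positive functional $\varphi(T)=\langle\xi,\pi(T)\xi\rangle$ on
$\cB^{d\times d}$ then equals $\Tr$ on scalar matrices, and vanishes at
each $b_i^*b_i$.

Consider the functionals $T\mapsto\Tr\sE[\zeta^*T\zeta]$, where
$\zeta\in\cM_0^{d\times k}$, $\|\zeta\|_2^2=d$, and $k$ is arbitrary. They
form a convex set, as we may concatenate the matrices $\zeta$. Since
$\cM_0$ is dense in $L^2(\cM)$, their supremum at a self-adjoint $T$ is
$d\,\lambda_{\rm max}(T)\ge\varphi(T)$. By the Hahn--Banach theorem,
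$\varphi$ lies in their weak$^*$ closure. Testing against the matrix units
and the $b_i^*b_i$, we find a sequence $\zeta_\nu$ of matrices over $\cM_0$
with
$$
	\sE[\zeta_\nu\zeta_\nu^*]\to\id,\qquad
	\|b_i\zeta_\nu\|_2\to0\quad\text{for all }i.
$$
In the standard representation, we simply choose $\zeta_\nu\in\cM_0^d$
converging to $\xi$. Multiplying $\zeta_\nu$ on the left by
$\sE[\zeta_\nu\zeta_\nu^*]^{-1/2}$ changes it by $o(1)$ in $\|\cdot\|_2$,
so we may assume in both cases that $\sE[\zeta_\nu\zeta_\nu^*]=\id$.

Fix $\varepsilon>0$ and let
$p_i=1_{[\varepsilon,\infty)}(b_i^*b_i)\in\cM_i^{d\times d}$. Since
$p_i\le\varepsilon^{-1}b_i^*b_i$, we have $\|p_i\zeta_\nu\|_2\to0$. By
\eqref{eq:pyth} and Lemma \ref{lem:key},
$$
	(n-1)d+\|\sE[\zeta_\nu]\|_2^2
	=\sum_{i=1}^n\|\Pi_i\zeta_\nu\|_2^2
	\le\sum_{i=1}^n(d-\rk p_i)+o(1).
$$
Let $\nu\to\infty$ and then $\varepsilon\downarrow0$. As $\tau$ is normal,
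$\rk p_i\to\rk b_i$, and we obtain
$$
	\sum_{i=1}^n\rk b_i\le d-\limsup_{\nu\to\infty}\|\sE[\zeta_\nu]\|_2^2.
$$
In the standard representation, the last term is
$\sum_j|\langle\id,\xi_j\rangle|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sums}]
Let $b=[\,b_1\ \cdots\ b_n\,]$, and suppose that $bb^*=\sum_ib_ib_i^*$ is
not invertible. Lemma \ref{lem:gns} provides a representation $\pi$ of
$\cM$ and $\xi\ne0$ with $\pi(b_i^*)\xi=0$ for all $i$. Write $\xi=v\eta$,
where $\eta\in H^k$ lists a basis of the span of the entries of $\xi$, and
$v\in\CC^{d\times k}$ has rank $k$. If $V$ is the range of $v$, then
Proposition \ref{prop:rank} yields
$$
	\sum_{i=1}^n\rk(p_Vb_i)=\sum_{i=1}^n\rk(b_i^*v)\le k=\dim V.
$$
This proves the first assertion. For the second, let $v$ be an isometry
onto $V$. Then $\rk(v^*b)\le\sum_i\rk(p_Vb_i)<\dim V$, so $b^*v$, and hence
$b^*$, is not injective.
\end{proof}

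\section{The module of relations}
\label{sec:relations}

In this section we fix an admissible family $y$ and a representation $\pi$
of $C^*(y)$ on $H$, and prove Theorem \ref{thm:relations}. The first step
is an isoperimetric inequality. If one thinks of a subspace $U$ as a set
of vertices and of the spaces $U_i$ below as sets of edges, it says that
there are never more edges than vertices.

\begin{lem}
\label{lem:edges}
For a finite-dimensional subspace $U\subseteq H$, let
$$
	U_i=\{u\in U:\pi(y_i)u\in U\}.
$$
Then $\sum_{i=1}^n\dim U_i\le\dim U$. The inequality is strict if $\pi$ is
the standard representation and $U$ is not orthogonal to $\id$.
\end{lem}

\begin{proof}
We may assume $U\ne0$. Let the column $\xi$ list a basis of $U$. If
$U_i=0$, put $b_i=0$. Otherwise, choose a scalar matrix $J_i$ of full row
rank such that $J_i\xi$ lists a basis of $U_i$. Applying $\pi(y_i)$ to the
entries of $J_i\xi$ gives $T_i\xi$ for a scalar matrix $T_i$. Thus
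$b_i=J_i\otimes y_i-T_i\otimes\id$ satisfies $\pi(b_i)\xi=0$.

If $K_i$ is a right inverse of $J_i$, then
$b_iK_i=\id\otimes y_i-T_iK_i\otimes\id$. This matrix is similar to a
triangular one with diagonal entries of the form $y_i-\lambda$, so it is
injective. Hence $\rk b_i=\dim U_i$, and Proposition \ref{prop:rank}
applies.
\end{proof}

Now fix $\xi\in H^d$. Define $\ev:R^{1\times d}\to H$ by
$\ev(p)=\pi(p(y))\xi$, so that $N=\ker\ev$. The space $R^{1\times d}$ has a
basis of \emph{monomials} $we_j$, where $e_j$ is a coordinate row vector
and $w$ is a word in the letters $t_i$ (in the group case, a reduced word
in the letters $t_i^{\pm1}$). We write $|we_j|$ for the length of $w$. Order
the monomials first by length, then lexicographically with $w$ read from
left to right, and then by $j$. For monomials $u,v$ and a letter $\ell$,
\begin{equation}
\label{eq:order}
	u<v\ \text{ and }\ |\ell v|>|v|\qquad\Longrightarrow\qquad
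	\ell u<\ell v.
\end{equation}
Indeed, either $|\ell u|<|\ell v|$, or $u$ and $v$ have equal length and
both acquire the first letter $\ell$.

Let $S$ be the set of monomials $v$ such that $\ev(v)$ is not in the span
of $\{\ev(u):u<v\}$. By construction, $R^{1\times d}=N\oplus\spn S$. Let
$\phi$ be the linear projection onto $\spn S$ along $N$. The next lemma is
a form of Lewin's theorem \cite{Lew69}; we include its short proof.

\begin{lem}
\label{lem:lewin}
The left module $N$ is generated by the elements $e_j-\phi(e_j)$ with
$e_j\notin S$, together with the elements $t_iv-\phi(t_iv)$ with $v\in S$
and $t_iv\notin S$.
\end{lem}

\begin{proof}
Let $N'\subseteq N$ be the submodule that these elements generate. By
linearity, $t_iv-\phi(t_iv)\in N'$ for all $v\in\spn S$. So the space
$L=N'+\spn S$ contains each $e_j$ and is invariant under each $t_i$.

In the group case, $L$ is also invariant under $t_i^{-1}$. To see this,
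let $v\in\spn S$ and $v'=\phi(t_i^{-1}v)$. Then $t_iv'-v\in N$, so
$\phi(t_iv')=v$. It follows that $t_iv'-v\in N'$, and hence that
$t_i^{-1}v\in v'+N'\subseteq L$.

In either case $L=R^{1\times d}$. Since $N\cap\spn S=0$, this forces
$N'=N$.
\end{proof}

It remains to count the generators. The following statement contains
Theorem~\ref{thm:relations}.

\begin{prop}
\label{prop:count}
The module $N$ can be generated by $d$ elements. If $\pi$ is the standard
representation and $\xi\ne0$, then $d-1$ elements suffice.
\end{prop}

\begin{proof}
Let $S_k=\{v\in S:|v|\le k\}$ and $d_0=|S_0|$. Lemma \ref{lem:lewin} lists
$d-d_0$ generators of the first kind. We show that there are at most $d_0$
of the second kind.

Fix $k\ge1$, and let $U$ be the span of $\ev(v)$ over all monomials $v$ of
length at most $k$. The vectors $\ev(v)$ with $v\in S_k$ form a basis of
$U$. Consider the disjoint sets
\begin{align*}
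	E_k&=\{(i,v):v\in S_k,\ t_iv\in S_k\},\\
	F_k&=\{(i,v):v\in S_{k-1},\ t_iv\notin S\}.
\end{align*}
By \eqref{eq:order}, the set $S$ is closed under deletion of the first
letter. Therefore $E_k$ is the edge set of a forest on $S_k$ with $d_0$
components, and $|E_k|=|S_k|-d_0$. For every $(i,v)\in E_k\cup F_k$ we have
$\ev(v)\in U_i$. Lemma \ref{lem:edges} thus gives
\begin{equation}
\label{eq:count}
	|S_k|-d_0+|F_k|\le\sum_{i=1}^n\dim U_i\le\dim U=|S_k|.
\end{equation}
So $|F_k|\le d_0$ for all $k$, which proves the first claim.

In the standard representation, multiplying the entries of $\xi$ on the
right by a common unitary of $\cM$ does not change $N$. As the unitaries
span $\cM$ and $\xi\ne0$, we may arrange in this way that some entry of
$\xi$ is not orthogonal to $\id$. The second inequality in
\eqref{eq:count} is then strict, and $|F_k|\le d_0-1$ for all $k$.
\end{proof}

\section{The square factor}
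\label{sec:square}

The square factor in Theorem \ref{thm:main} is obtained by arranging the
generators of a module of relations in a matrix.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $P=DQ$ and $P(y)$ is right invertible, then $D(y)$ is right invertible,
and hence invertible.

Suppose instead that $\smin(P(y))=0$. By Lemma \ref{lem:gns}, there are a
representation $\pi$ of $C^*(y)$ and $0\ne\xi\in H^d$ with
$\pi(P^\dagger(y^*))\xi=0$. The rows of $P^\dagger$ thus belong to the module
of relations of $\xi$ for the admissible family $y^*$. By Theorem
\ref{thm:relations}, this module is generated by the rows of a $d\times d$
matrix, which we call $D^\dagger$. Then $P^\dagger=Q^\dagger D^\dagger$ for
some $Q\in R^{d\times m}$, that is, $P=DQ$. Finally,
$\pi(D(y)^*)\xi=0$ shows that $D(y)$ is not invertible.
\end{proof}

In the standard representation, the same argument gives a fact that is
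known for the usual examples of admissible families \cite{Lin93,MSY23}.

\begin{lem}
\label{lem:full}
If $Q\in R^{r\times m}$ has inner rank $r\ge1$ and $y$ is admissible, then
$Q(y)$ has dense range.
\end{lem}

\begin{proof}
Otherwise $Q^\dagger(y^*)\xi=0$ for some $0\ne\xi\in L^2(\cM)^r$. By
Proposition \ref{prop:count}, the rows of $Q^\dagger$ lie in a module with
$r-1$ generators, so $Q$ has inner rank at most $r-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
By Theorem \ref{thm:acc}, among the factorizations $P=CB$ with
$C\in R^{d\times r}$ and $B\in R^{r\times m}$, there is one for which the row
module $R^{1\times r}B$ is maximal. Both $C$ and $B$ have inner rank $r$.

Let $y$ be admissible, and suppose that $B=D'B'$ with
$D'\in R^{r\times r}$. Then $P=(CD')B'$, and the row module of $B'$ contains
that of $B$. By maximality, $B'=FB$ for some $F\in R^{r\times r}$, so that
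$(D'F-\id)B=0$. Since $B(y)$ has dense range by Lemma \ref{lem:full}, we
get $D'(y)F(y)=\id$. Thus every square left factor of $B$ is invertible at
$y$, and $B(y)$ is right invertible by Theorem \ref{thm:main}.

If $r=d$, take $A=\id$ and $D=C$. Otherwise, apply the preceding
construction to $C^\dagger$ in place of $P$. This gives
$C^\dagger=D^\dagger A^\dagger$, where $A^\dagger(y^*)=A(y)^*$ is right
invertible for every admissible $y$. In both cases $D$ has inner rank $r$,
so the square matrix $D(y)$ has dense range and is injective.

Finally, $\spc(P(y)P(y)^*)$ misses some interval $(0,\varepsilon)$ if and
only if $P(y)$ has closed range. As $B(y)$ is onto and $A(y)$ is bounded
below, this holds if and only if $D(y)$ has closed range, that is, if and
only if $D(y)$ is invertible.
\end{proof}

For the converse in Corollary \ref{cor:prime}, we need to know that
circular variables detect every square matrix that is not invertible over
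the free algebra. The commutation argument that opens the next proof is
the one in \cite[Lemma~4.1]{Miy26}.

\begin{lem}
\label{lem:circ}
Let $R=\CC\langle t_1,\ldots,t_n\rangle$, let $D\in R^{d\times d}$, and let
$c$ be a free circular family. If $D(\alpha c)$ is invertible for all
$\alpha>0$, then $D$ is invertible over $R$.
\end{lem}

\begin{proof}
Realize $c_i=l_i+l_{n+i}^*$ on $\mathcal{F}(\CC^{2n})$, and let $r_j$ denote
the right creation operators. Each $r_{n+i}^*$ commutes with
$c_1,\ldots,c_n$, and hence with the entries of $D(c)^{-1}$. If
$f\in C^*(c)$ commutes with $r_{n+i}^*$, then
$$
	\tau(c_if)=\langle r_{n+i}\Omega,f\Omega\rangle
	=\langle\Omega,fr_{n+i}^*\Omega\rangle=0.
$$
It follows that $\id=\sE[D(c)D(c)^{-1}]=D(0)\,\sE[D(c)^{-1}]$. So $D(0)$ is
invertible, and $D$ has a formal power series inverse $\sum_wS_ww$ with
$S_w\in\CC^{d\times d}$.

Since $e^{i\theta}c$ and $c$ have the same $*$-distribution, $D(zc)$ is
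invertible for all $z\in\CC$. The function $z\mapsto D(zc)^{-1}$ is
therefore entire, and its $k$th Taylor coefficient is
$\sum_{|w|=k}S_w\otimes w(c)$. The words $w(c)$ are orthonormal in
$L^2(\cM)$, so the numbers $\sigma_k=\sum_{|w|=k}\|S_w\|_2^2$ satisfy
$\sigma_k^{1/k}\to0$.

The entries of the inverse of $D$ are rational series. By
Sch\"utzenberger's theorem \cite[Chapter~1]{BR11}, there are finite matrices
$u,v,M_1,\ldots,M_n$ such that $S_w=uM_{i_1}\cdots M_{i_k}v$ for
$w=t_{i_1}\cdots t_{i_k}$. Consequently
$\sigma_k=\Tr(u\,\Psi^k(vv^*)\,u^*)$ with $\Psi(Y)=\sum_iM_iYM_i^*$, and
$\sum_k\sigma_kz^k$ is a rational function. Being entire, it is a
polynomial. Thus only finitely many $S_w$ are nonzero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prime}]
The first assertion is immediate from Theorem \ref{thm:main}. For the
second, if $P=DQ$ with $D$ square, then $D(\alpha c)$ is right invertible,
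hence invertible, for all $\alpha>0$, and Lemma \ref{lem:circ} applies.
Note that $\alpha c$ is admissible by Lemma \ref{lem:full}, as
$\alpha c_i-\lambda$ is a nonzero polynomial in free semicircular variables.
\end{proof}

\section{The linear case}
\label{sec:linear}

We finish with Theorem \ref{thm:linear}. Part (a) is a direct application
of Lemma~\ref{lem:edges}, while part (c) comes from the variational formula.

\begin{proof}[Proof of Theorem \ref{thm:linear}\textup{(a)}]
Suppose that the smallest singular value vanishes, and take $\pi$ and
$\xi$ from Lemma \ref{lem:gns}. Let $W$ be the span of the entries of $\xi$
and $k=\dim W$. Write $\xi=v\eta$, where $\eta\in H^k$ lists a basis of $W$
and $v\in\CC^{d\times k}$ has rank $k$. The linear map
$$
	(\beta_0,\ldots,\beta_n)\mapsto
	\beta_0\eta+\sum_{i=1}^n\pi(y_i^*)\beta_i\eta,
	\qquad\beta_i\in\CC^{1\times k},
$$
has image $U=W+\sum_i\pi(y_i^*)W$. Lemma \ref{lem:edges} for the family
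$y^*$ shows that $\dim U\ge nk$, because each $U_i$ contains $W$. The kernel
of the map thus has dimension at most $k$. It contains the rows of
$[\,a_0^*v\ \cdots\ a_n^*v\,]$, so this matrix has rank at most $k$. Hence
the range of $v$ violates \eqref{eq:hall}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}\textup{(c)}]
Let $V$ attain the minimum that defines $\gamma$, and let
$v\in\CC^{d\times k}$ be an isometry onto $V$. Then
$\smin(x)\le\smin(v^*x)$. For a positive definite $z\in\CC^{k\times k}$, put
$$
	M=\sum_{i=1}^na_i^*vzv^*a_i,\qquad
	Y=\sum_{i=1}^nv^*a_i(\id+M)^{-1}a_i^*v-z^{-1}.
$$
As $M\le\|z\|\sum_ia_i^*p_Va_i$, we have $\lambda_j(M)\le\|z\|\gamma^2$ for
$j>k$. Therefore
$$
	\lambda_{\rm min}(Y)\Tr z\le\Tr(zY)
	=\Tr\big(M(\id+M)^{-1}\big)-k
	\le\sum_{j>k}\lambda_j(M)\le m\gamma^2\Tr z.
$$
Theorem \ref{thm:pvh}, applied to $v^*x$, now gives
$\smin(v^*x)^2\le m\gamma^2$.
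\end{proof}

Part (b) requires a quantitative form of the dimension count in part (a).
We obtain it by splitting $s_i=l_i+l_i^*$ on the Fock space. The point is
that the compressions of $l_i$ and $l_i^*$ to a subspace have the same
Hilbert--Schmidt norm.

\begin{lem}
\label{lem:fock}
Let $W\subseteq\mathcal{F}(\CC^n)$ be a subspace of dimension $k\ge1$, and
let $L\subseteq W^{n+1}$ be a subspace of dimension $k+1$. Then some unit
vector $w=(w_0,\ldots,w_n)\in L$ satisfies
$$
	\Bigg\|w_0+\sum_{i=1}^ns_iw_i\Bigg\|\ge\frac{1}{16\,k^{3/2}}.
$$
\end{lem}

\begin{proof}
Let $\varepsilon$ be the maximum of the left side over unit vectors in $L$.
We may assume that $\varepsilon\le\frac14$. For $w'=(w_1,\ldots,w_n)\in W^n$,
define
$$
	\Lambda_+w'=\sum_{i=1}^nl_iw_i,\qquad
	\Lambda_-w'=\sum_{i=1}^nl_i^*w_i.
$$
Let $p$ be the orthogonal projection onto $W$. Then $\Lambda_+$ is an
isometry, and
$\|\Lambda_-\|_{\rm HS}^2=\sum_i\|l_i^*p\|_{\rm HS}^2\le k$. In particular,
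$\|\Lambda_++\Lambda_-\|\le2\sqrt{k}$. Every unit vector $w\in L$ thus
satisfies
$$
	1\le\|w_0\|+\|w'\|\le\varepsilon+3\sqrt{k}\,\|w'\|,
$$
so that $\|w'\|\ge1/(4\sqrt{k})$. It follows that $L'=\{w':w\in L\}$ has
dimension $k+1$, and that $(\id-p)(\Lambda_++\Lambda_-)$ has norm at most
$4\sqrt{k}\,\varepsilon$ on $L'$.

Let $\theta=\sum_i\|pl_ip\|_{\rm HS}^2$, which equals both
$\|p\Lambda_+\|_{\rm HS}^2$ and $\|p\Lambda_-\|_{\rm HS}^2$. Then
$$
	\|(\id-p)\Lambda_+|_{L'}\|_{\rm HS}^2\ge k+1-\theta,\qquad
	\|(\id-p)\Lambda_-|_{L'}\|_{\rm HS}^2\le k-\theta.
$$
By the triangle inequality for the Hilbert--Schmidt norm,
$$
	4\sqrt{k}\,\varepsilon\sqrt{k+1}
	\ge\sqrt{k+1-\theta}-\sqrt{k-\theta}\ge\frac{1}{2\sqrt{k+1}},
$$
and we conclude using $k+1\le2k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}\textup{(b)}]
Let $\xi\in\CC^d\otimes\mathcal{F}(\CC^n)$ be a unit vector. Write its
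singular value decomposition as $\xi=\sum_{j=1}^d\alpha_jv_j\otimes\eta_j$,
with $\alpha_1\ge\cdots\ge\alpha_d\ge0$ and orthonormal families $(v_j)$ and
$(\eta_j)$. Let $\xi^{(k)}$ be the sum of the first $k$ terms. We claim that
\begin{equation}
\label{eq:trunc}
	\|x^*\xi^{(k)}\|\ge\frac{\alpha_k\gamma}{16\,d^{3/2}},
	\qquad k=1,\ldots,d.
\end{equation}

Assume that $\alpha_k>0$, and let $V$ and $W$ be the spans of
$v_1,\ldots,v_k$ and $\eta_1,\ldots,\eta_k$. For $u\in\CC^m$, we have
$$
	u^*x^*\xi^{(k)}=w_0+\sum_{i=1}^ns_iw_i,\qquad
	w_i=\sum_{j=1}^k\alpha_j(u^*a_i^*v_j)\,\eta_j\in W,
$$
and $\|w\|^2\ge\alpha_k^2\sum_{i=0}^n\|p_Va_iu\|^2$. By the definition of
$\gamma$, there is a $(k+1)$-dimensional subspace of vectors $u$ on which
$\|w\|\ge\alpha_k\gamma\|u\|$. Its image $L$ under the conjugate-linear map
$u\mapsto w$ has dimension $k+1$. The unit vector $w\in L$ provided by Lemma
\ref{lem:fock} comes from some $u$ with $\|u\|\le(\alpha_k\gamma)^{-1}$, which
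proves \eqref{eq:trunc}.

Now put $\beta_k=\|x^*\xi\|/\|x\|+\sum_{j\ge k}\alpha_j$ for
$k=1,\ldots,d+1$. By the triangle inequality,
$\|x^*\xi^{(k)}\|\le\|x\|\beta_{k+1}$, so \eqref{eq:trunc} gives
$$
	\beta_k=\alpha_k+\beta_{k+1}
	\le\bigg(1+\frac{16\,d^{3/2}\|x\|}{\gamma}\bigg)\beta_{k+1}.
$$
Since $\beta_1\ge1$ and $\beta_{d+1}=\|x^*\xi\|/\|x\|$, iterating this
inequality and taking the infimum over $\xi$ completes the proof.
\end{proof}

\begin{rem*}
The exponent in Theorem \ref{thm:linear}(b) is optimal for every $d$. For
$0<h\le1$, let $x$ be the $d\times(d+1)$ matrix whose nonzero entries are
$$
	x_{11}=s_2,\qquad x_{jj}=\id\quad(2\le j\le d),\qquad
	x_{j,j+1}=hs_1\quad(1\le j\le d).
$$
For $V\ne0$, the subspaces $(a_0+a_2)^*V=V\oplus0$ and $a_1^*V=0\oplus V$ of
$\CC^{d+1}$ are distinct, as one sees from the last coordinate on which
they do not vanish. So \eqref{eq:hall} holds. Comparison with $h=1$ gives
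$\gamma\ge\kappa_dh$ for some $\kappa_d>0$, while $2\le\|x\|\le4$. On the
other hand, test $x^*$ on the vector with entries
$\xi_j=(-hs_1)^{j-1}\xi_1$, where $\|\xi_1\|=1$ and $\|s_2\xi_1\|$ is
arbitrarily small. This shows that $\smin(x)\le(2h)^d$.
\end{rem*}

\end{document}
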